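\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathcal R}
\newcommand{\C}{\mathbb C}
\newcommand{\Xb}{\bar X}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{\bf Enhanced total variation minimization:\\ linear error bounds and the optimal restricted isometry order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The enhanced total variation (TV) model of An, Wu and Yuan reconstructs an $N\times N$ image by minimizing $\|\nabla X\|_1-\frac\alpha2\|\nabla X\|_2^2$ under a data constraint. For gradient sparsity $s$, their main theorem assumes a restricted isometry property (RIP) of order $s\log^3N$ in the Haar basis and gives a square-root error bound. We show that the right order is $s(1+\mu\log(N^2/s))^2$, where $\mu$ measures how far the jumps of the image are from $1/\alpha$. This order suffices at every RIP level below $1$, with a linear error bound, and it is necessary up to a constant. Thus plain TV needs order $s\log^2(N^2/s)$, while the enhanced model needs only order $s$ when $\alpha$ matches the contrast. The guarantees cover stationary points and the iterates of the difference-of-convex algorithm. For Fourier measurements, we reduce the number of samples from $s\log^3s\log^5N$ to $s\log^2s\log^2N$, and to $s\log^2s\log N$ at matched contrast.
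\end{abstract}

\textbf{Keywords:} total variation, image reconstruction, restricted isometry property, contrast, difference-of-convex regularization

\medskip
\textbf{AMS subject classifications.} 94A08, 94A20, 68U10, 90C26

\section{Introduction}

Total variation (TV) regularization, introduced by Rudin, Osher and Fatemi \cite{ROF}, is a standard way of recovering an image from few measurements. Let $\Xb\in\C^{N\times N}$ be unknown, let $\M:\C^{N\times N}\to\C^m$ be linear, and suppose that the data $y$ satisfy $\|\M\Xb-y\|_2\le\tau$. An, Wu and Yuan \cite{AWY} proposed the \emph{enhanced TV model}
\begin{equation}\label{model}
\min_{X\in\C^{N\times N}}\ \R_\alpha(X):=\|\nabla X\|_1-\frac\alpha2\|\nabla X\|_2^2\quad\text{s.t.}\quad\|\M X-y\|_2\le\tau .
\end{equation}
For $\alpha=0$ this is the usual TV model. For $\alpha>0$ the concave term acts as a backward diffusion and opposes the loss of contrast.

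Write $\HH$ for the Haar transform and $\sigma_s:=\|\nabla\Xb-(\nabla\Xb)_s\|_1$ for the error of best $s$-term approximation of the gradient. The main guarantee \cite[Theorem 3.2]{AWY} assumes that $\M\HH^*$ has the restricted isometry property (RIP) of order $Cs\log^3N$ and level $\delta<0.6$, and that $\Xb$ has mean zero or a zero pixel. It states that a minimizer $X^{\rm opt}$ satisfies
\begin{equation}\label{old}
\|X^{\rm opt}-\Xb\|_2\lesssim\sqrt{\frac{\sqrt s\,\tau+\sigma_s}{\alpha}}
\qquad\text{provided that}\qquad
\alpha\|\nabla X^{\rm opt}\|_2\le\frac{\sqrt{48s\log N}}{K_2},
\end{equation}
where $K_2=K_2(\delta)\ge1$. The implied constant produced by the proof contains a factor $N$, and the bound diverges as $\alpha\to0$. The RIP order is the one that Needell and Ward \cite{NW} use for plain TV. In this paper we determine the optimal order and show how it depends on the enhancement.

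\subsection{Solutions of the model and the role of contrast}

If $\alpha>0$ and $m\le N^2-2$, then \eqref{model} has no global minimizer. Indeed, $\ker\M$ contains a nonconstant image $V$, and $\R_\alpha(\Xb+tV)\to-\infty$ as $t\to\infty$. We therefore need a wider notion of solution. The model is solved in \cite{AWY} by the difference-of-convex algorithm (DCA) of \cite{TA}:
\begin{equation}\label{dca}
X^{j+1}\in\arg\min\{F_{X^j}(X):\|\M X-y\|_2\le\tau\},\qquad
F_A(X):=\|\nabla X\|_1-\re\langle\nabla X,\alpha\nabla A\rangle .
\end{equation}
A feasible $X$ is \emph{stationary} if it minimizes $F_X$ over the feasible set. Since the subtracted term in $\R_\alpha$ is convex,
\begin{equation}\label{major}
\R_\alpha(Z)-\R_\alpha(X)\le F_X(Z)-F_X(X)\quad\text{for all }X,Z.
\end{equation}
As $F_X$ is convex, it follows that every local minimizer is stationary. We call a feasible $X$ a \emph{candidate} if it is stationary or satisfies $\R_\alpha(X)\le\R_\alpha(\Xb)$. The second alternative is the only consequence of optimality used in \cite{AWY}.

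Fix a set $S$ of positions in the gradient, to be thought of as the jumps of $\Xb$. The \emph{mismatch} of an image $X$ is
\begin{equation}\label{mismatch}
d(X):=\big\|\alpha\nabla X-\sgn(\nabla\Xb)_S\big\|_2\ \le\ \alpha\|\nabla X\|_2+\sqrt{|S|}.
\end{equation}
If $S$ is the support of $\nabla\Xb$ and the jumps have heights $h_e$, then $d(\Xb)^2=\sum_{e\in S}(1-\alpha h_e)^2$. This equals $|S|$ for plain TV, and it is small when the heights are close to $1/\alpha$. We shall see that the logarithmic factors in the RIP order multiply only the squared mismatch, and not $|S|$.

\subsection{Contributions}

Let $L_s:=2+\max\{0,\log(N^2/s)\}$, and let the mismatch be at most $\mu\sqrt s$. We prove that an RIP of order proportional to
\begin{equation}\label{law}
s\,(1+\mu L_s)^2,
\end{equation}
at any fixed level $\delta<1$, gives an error bound that is linear in $\tau$ and $\sigma_s$ (Theorem \ref{t:main} and Corollary \ref{c:main}). With no information on the contrast, order $sL_s^2$ yields the error $O(\tau+\sigma_s/\sqrt s)$ for all candidates with $\alpha\|\nabla X\|_2\le\sqrt s$. At matched contrast, order $s$ suffices. Theorem \ref{t:lower} shows that \eqref{law} is necessary for every $\mu\in[0,1]$. Hence the enhanced model can succeed at an RIP order smaller, by a factor of order $L_s^2$, than the one plain TV requires.

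The condition on $\alpha$ in \eqref{old} involves the computed solution. Theorem \ref{t:dca} replaces it by conditions on $\Xb$ and $\tau$. Under these, an accurate local minimizer exists, and the same accuracy is reached by solving $O(\log L_s)$ convex programs. Theorem \ref{t:global} treats global minimizers after the model has been made well posed, for instance by keeping the intensities in $[0,1]$.

For Fourier measurements, \cite[Theorem 3.3]{AWY} requires $m\gtrsim s\log^3s\log^5N$, with $s\gtrsim\log N$. With a modified sampling density, Theorem \ref{t:fourier} requires $m\gtrsim s\log^2s\log^2N$ in general and $m\gtrsim s\log^2s\log N$ at matched contrast. It applies to the DCA started from zero.

\subsection{Related works}

For plain TV, Needell and Ward \cite{NW} obtained the error $O(\tau+\sigma_s/\sqrt s)$ from a Haar RIP of order $s\log^3N$. At order $s$ they used auxiliary measurements of the gradient and lost a factor $\log(N^2/s)$ in the error. The same holds for \cite[Theorem 3.1]{AWY}. Later work on other non-convex penalties \cite{HCGN,LCGHY} improved the admissible RIP level in that framework and kept a logarithmic loss. Gaussian measurements were studied in \cite{CX}.

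For Fourier measurements, Adcock, Dexter and Xu \cite{ADX} improved the uniform bound of Krahmer and Ward \cite{KW} to $s\log^2s\log^4N$, with an unweighted noise model. Their bound already contains $s\log^2N$ in place of $s\log^3N$. Like Poon \cite{Poon}, they add uniform samples to control the gradient, and one term of our density plays that role.

Xu and Fan \cite{XF} recover gradient-sparse images in polynomial time from $O(sL_s)$ Gaussian measurements, or from $s\log^8N\log\log N$ Fourier samples. They use an $\ell_0$ penalty, graph cuts and a different isometry hypothesis. So the Gaussian count implied by our results at matched contrast was known for another method. What is new here is the law \eqref{law} for the model \eqref{model}, together with its optimality.

Several ideas in the proofs are borrowed. Our key inequality extends the strong Sobolev inequality of \cite{NW}, which rests on \cite{CDPX}. Its local form is a discrete relative of the Poincar\'e inequality for functions with a small jump set \cite{DCL}. The distance between a linear tilt and the sign pattern appears in compressed sensing with prior information \cite{ZCL}. The principle that one convex step suffices after a good start is known for folded concave penalties \cite{FXZ}. RIP counterexamples with a one-dimensional kernel appear in \cite{DG}. Our starting procedure shares with \cite{XF} the use of gradient-sparse iterates at geometrically decreasing scales.

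\subsection{Outline}

Section \ref{s:pre} fixes notation. Section \ref{s:main} states and discusses the results, and Section \ref{s:proofs} proves them. Section \ref{s:concl} concludes. Appendix \ref{s:init} constructs the starting point for the DCA.

\section{Preliminaries}\label{s:pre}

\subsection{Notation}

Throughout, $N=2^n$ with $n\ge1$, and logarithms have base $2$. Norms are entrywise, and $\langle a,b\rangle=\sum_ia_i\overline{b_i}$. We put $\sgn z=z/|z|$ and $\sgn0=0$. The vector $a_T$ agrees with $a$ on $T$ and vanishes elsewhere. In our results, $\lesssim$ hides only absolute constants. An operator $\mathcal A$ has the RIP of order $k$ and level $\delta$ if
\[
(1-\delta)\|c\|_2^2\le\|\mathcal Ac\|_2^2\le(1+\delta)\|c\|_2^2
\]
for all $c$ with at most $k$ nonzero entries.

\subsection{Gradients}

An \emph{edge} is a pair of horizontally or vertically adjacent pixels. The gradient $\nabla X$ lists the differences of $X$ along the edges, so $\|\nabla X\|_1$ is the anisotropic TV. A \emph{jump} is an edge with nonzero difference. Each pixel lies on at most four edges, hence
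\begin{equation}\label{grad}
\|\nabla X\|_2\le\sqrt8\,\|X\|_2\le3\|X\|_2 .
\end{equation}

\subsection{Haar wavelet system}

The orthonormal Haar basis consists of the constant image $1/N$ and three wavelets for each dyadic square $Q$ of side $2^j$, $1\le j\le n$. We call $j$ their level. They are supported on $Q$, have mean zero, and equal $\pm2^{-j}$ on each quadrant of $Q$. One of them is positive on the left half and negative on the right half. Counting the constant, there are $N^2/4^j$ basis elements of level greater than $j$. Each basis element $\psi$ has $\|\nabla\psi\|_1\le8$, so
\begin{equation}\label{bern}
\|\nabla X\|_1\le8\|\HH X\|_1 .
\end{equation}

\subsection{Discrete Fourier system}

For $\omega\in\{-N/2+1,\dots,N/2\}^2$ put $|\omega|=\max\{|\omega_1|,|\omega_2|\}$, $\varphi_\omega(p)=N^{-1}e^{2\pi i\omega\cdot p/N}$ and $\widehat X(\omega)=\langle X,\varphi_\omega\rangle$. For $\omega\ne0$, sum by parts in a direction $i$ with $|\omega_i|=|\omega|$. The sum of $\varphi_\omega$ along a full line is zero, and its partial sums have modulus at most $1/(N|\sin(\pi\omega_i/N)|)$. This gives a vector $g_\omega$ such that
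\begin{equation}\label{parts}
\widehat X(\omega)=\langle\nabla X,g_\omega\rangle\ \text{ for all }X,\qquad\|g_\omega\|_\infty\le1/|\omega| .
\end{equation}

\section{Main results}\label{s:main}

The upper bounds all come from a Sobolev inequality in which some edges are not charged. Let $r\ge1$ and $\kappa,\gamma>0$. We say that $\M$ has the \emph{free-edge Sobolev property} $\mathrm{FS}(r,\kappa,\gamma)$ if
\begin{equation}\label{FS}
\|V\|_2\le\gamma\|\M V\|_2+\frac{\|(\nabla V)_{T^c}\|_1}{12\kappa}
\quad\text{for all images $V$ and all edge sets $T$ with }|T|\le r .
\end{equation}

\begin{proposition}\label{p:cone}
Assume $\mathrm{FS}(r,\kappa,\gamma)$. Let $X$ be feasible and $V=X-\Xb$. If
$\|(\nabla V)_{T^c}\|_1\le2\kappa\|\nabla V\|_2+6\sigma$
for some $\sigma\ge0$ and some $T$ with $|T|\le r$, then $\|V\|_2\le4\gamma\tau+\sigma/\kappa$.
\end{proposition}

From now on $S$ is any edge set with $|S|\le r$, the mismatch $d$ is given by \eqref{mismatch}, and
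\[
\sigma:=\|(\nabla\Xb)_{S^c}\|_1,\qquad E:=4\gamma\tau+\sigma/\kappa .
\]
Numerical constants have not been optimized.

\subsection{Reconstruction from non-adaptive RIP measurements}

\begin{theorem}\label{t:main}
Let $r\ge1$ and $0<\delta<1$. Suppose that $\M\HH^*$ has the RIP of level $\delta$ and order $k\ge10^5r/(1-\delta)$. Then $\M$ has $\mathrm{FS}(r,\kappa,\gamma)$ with
\[
\kappa=\frac{\sqrt r}{L_r},\qquad\gamma=\frac2{\sqrt{1-\delta}} .
\]
For every $\Xb$ and every $\alpha\ge0$, each candidate $X$ of \eqref{model} with $d(X)\le\kappa$ satisfies $\|X-\Xb\|_2\le E$.
\end{theorem}

\begin{corollary}\label{c:main}
Let $S$ index $s\ge1$ largest entries of $\nabla\Xb$, and let $\mu\ge0$. Suppose that $\M\HH^*$ has the RIP of level $\delta<1$ and order at least $10^5s(1+\mu L_s)^2/(1-\delta)$. Then each candidate with $d(X)\le(\mu+1/L_s)\sqrt s$ satisfies
\[
\|X-\Xb\|_2\le\frac{8\tau}{\sqrt{1-\delta}}+\frac{\sigma_s}{(\mu+1/L_s)\sqrt s}.
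\]
In particular, $\mu=2$ is admissible whenever $\alpha\|\nabla X\|_2\le\sqrt s$.
\end{corollary}

The next theorem makes no assumption on the computed solution.

\begin{theorem}\label{t:dca}
In the setting of Theorem \ref{t:main}, let $\alpha>0$ and assume
\begin{equation}\label{apriori}
d(\Xb)\le\kappa/2,\qquad\alpha E\le\kappa/1200 .
\end{equation}
\begin{itemize}
\item[(i)] The model \eqref{model} has a local minimizer within distance $E$ of $\Xb$. Every candidate within distance $\kappa/(6\alpha)$ of $\Xb$ is within distance $E$.
\item[(ii)] If $d(X^0)\le\kappa$, then all the subproblems \eqref{dca} have solutions, and $\|X^j-\Xb\|_2\le E$ for every $j\ge1$.
\item[(iii)] The condition in (ii) holds for $X^0=0$ if $|S|\le\kappa^2$. In all cases it holds for the point constructed in Appendix \ref{s:init} from $\M,y,\tau,\alpha,r$ by solving $\lfloor\log L_r\rfloor+1$ convex programs.
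\end{itemize}
\end{theorem}

For example, let $\Xb$ have $s$ jumps, all of height $h$, and put $\mu=|1-\alpha h|$. For $\tau=0$, \eqref{apriori} holds with $r=s(1+2\mu L_s)^2$ and $E=0$. Then $\Xb$ is a local minimizer, and the DCA with this starting point returns it exactly in one step.

To obtain global minimizers, we consider two well-posed versions of \eqref{model}. Both minimize $\Phi(X)=\sum_e\phi(|(\nabla X)_e|)$ under the data constraint, with $\phi$ defined on an interval $I$.
\begin{itemize}
\item[(B)] \emph{Bounded intensities.} All images, including $\Xb$, lie in $[0,1]^{N\times N}$. Here $0\le\alpha<2$, $I=[0,1]$ and $\phi(t)=t-\alpha t^2/2$, so $\Phi=\R_\alpha$. Put $\theta=\infty$ if $\alpha\le1$ and $\theta=2-\alpha$ otherwise.
\item[(S)] \emph{Saturated penalty.} Here $\alpha>0$, $I=[0,\infty)$ and $\phi(t)=\int_0^t(1-\alpha u)_+\,du$, the minimax concave penalty of \cite{Zhang}. Put $\theta=1/\alpha$.
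\end{itemize}
Let $w(h)$ be the least $w\ge0$ with $\phi(h)-\phi(t)\le w|h-t|$ for all $t\in I$. Always $w(h)\le1$. By concavity, $w(h)=\phi(h)/h$ if $h>0$ and $\phi$ is nondecreasing, and also if $h=1$ in (B).

\begin{theorem}\label{t:global}
In the setting of Theorem \ref{t:main}, consider (B) or (S), and write $h_e=|(\nabla\Xb)_e|$. Assume
\[
|S|+4\Phi(\Xb)/\theta\le r,\qquad\sum_{e\in S}w(h_e)^2\le\kappa^2 .
\]
Then global minimizers exist, and every feasible $X$ with $\Phi(X)\le\Phi(\Xb)$ satisfies
\[
\|X-\Xb\|_2\le4\gamma\tau+\frac1\kappa\sum_{e\notin S}\phi(h_e)\le E .
\]
\end{theorem}

\begin{remark}\label{r:global}\rm
The following cases hold at every noise level.
\begin{itemize}
\item[(a)] In (B) with $\alpha\le1$, the choice $r=sL_s^2$ gives error at most $4\gamma\tau+\sigma_s/\sqrt s$ for every image.
\item[(b)] Let $\Xb$ have at most $s$ jumps, each of height at least $h$, where $h=1$ if $\alpha>1$ in (B). Put $\mu=\phi(h)/h$. Since $4\Phi(\Xb)/\theta\le2s$, the choice $r=3s(1+\mu L_s)^2$ gives error at most $4\gamma\tau$.
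\item[(c)] In (S), let $\Xb$ be any image with $\sigma_s>0$, and take $\alpha=s/\sigma_s$. Then $\Phi(\Xb)\le\frac32\sigma_s$. So $S=\emptyset$ and $r=6s$ give error at most $4\gamma\tau+L_s\sigma_s/\sqrt s$.
\end{itemize}
\end{remark}

The orders in the example after Theorem \ref{t:dca} and in Remark \ref{r:global}(b) cannot be lowered.

\begin{theorem}\label{t:lower}
Let $s$ be a power of $4$ with $4\le s\le N^2/16$, and let $0<\delta<1$. There is a binary image $P$ with $s$ jumps for which the following holds, with $\Xb=hP$, $h>0$ and $\tau=0$. In each case below there is an operator $\M$ with the stated behavior such that $\M\HH^*$ has the RIP of level $\delta$ and every order
\[
k\le10^{-6}\delta^2s(1+\mu L_s)^2 .
\]
\begin{itemize}
\item[(i)] If $0\le\alpha h\le2$ and $\mu=|1-\alpha h|$, then $\Xb$ is not a local minimizer of \eqref{model}.
\item[(ii)] In (B) or (S), if $h\in I$ and $\mu=\phi(h)/h$, then some feasible $X$ has $\Phi(X)\le\frac12\Phi(\Xb)$.
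\end{itemize}
\end{theorem}

\subsection{Reconstruction from variable-density Fourier samples}

Define a probability distribution on the frequencies by
\begin{equation}\label{density}
\eta(0)=\frac1{C_N},\qquad
\eta(\omega)=\frac1{C_N|\omega|^2}\Big(\frac1{\log N}+\sqrt{\frac{|\omega|}N}\Big)\quad(\omega\ne0),
\end{equation}
where $C_N$ is the normalizing constant. The first term is the inverse square law used in \cite{KW,AWY}. The second puts a fixed share of the samples at high frequencies. Draw $\omega^1,\dots,\omega^m$ independently from $\eta$, and set
\[
(\M X)_i=\widehat X(\omega^i)\big/\sqrt{m\,\eta(\omega^i)}.
\]
The constraint in \eqref{model} is then weighted in the same way as in \cite{KW,AWY}.

\begin{theorem}\label{t:fourier}
There is an absolute constant $C$ with the following property. If $r\ge1$ and $m\ge Cr\log^2(2r)\log N$, then with probability at least $1-N^{-\log^2(2r)}$ the statements below hold for all images simultaneously.

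The operator $\M$ has $\mathrm{FS}(r,\kappa,\gamma)$ with $\kappa=\sqrt{r/\log N}$ and $\gamma=2$. With these values, the error bound of Theorem \ref{t:main}, parts (i) and (ii) of Theorem \ref{t:dca}, and Theorem \ref{t:global} remain valid. Moreover, under \eqref{apriori}, the DCA started at $X^0=0$ satisfies $\|X^j-\Xb\|_2\le E$ for every $j\ge2$.
\end{theorem}

A mismatch $\mu\sqrt s$ is covered by $r=s(1+\mu^2\log N)$. For $s\gtrsim\log N$, the choices $\mu=2$ and $\mu\le1/\sqrt{\log N}$ give the two sample counts stated in the introduction.

\subsection{Further discussion}

\noindent\textbf{Comparison with \eqref{old}.}
The condition on $\alpha$ in \eqref{old} implies $d(X^{\rm opt})\le8\sqrt{s\log N}$. Corollary \ref{c:main} with $\mu=8\sqrt{\log N}$ therefore applies at the same RIP order $O(s\log^3N)$, and gives the error $O(\tau+\sigma_s/\sqrt{s\log N})$. Put $E_0=\tau+\sigma_s/\sqrt s$. Even without its hidden factor $N$, the bound in \eqref{old} equals $(E_0\sqrt s/\alpha)^{1/2}$, which is at least $E_0$ when $E_0\le\sqrt s/\alpha$. For large noise, no bound sublinear in $\tau$ can hold for all candidates: if $y=\M\Xb$, adding to $\Xb$ a constant image of norm $\tau/\sqrt2$ gives a candidate with the same gradient.

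\medskip\noindent\textbf{Separation from plain TV.}
Take the operator of Theorem \ref{t:lower}(i) with $\alpha=0$ and $\delta=\frac12$. TV minimization fails to recover $hP$ from noiseless data. Once $L_s$ exceeds an absolute constant, the same operator satisfies the hypothesis of Theorem \ref{t:main} with $r=s$. By Theorem \ref{t:dca}, the enhanced model with $\alpha=1/h$ then recovers $hP$ exactly from the same data. So a Haar RIP of order $s$, without the auxiliary gradient measurements of \cite{NW,AWY}, is enough for the enhanced model at matched contrast and is not enough for plain TV.

\medskip\noindent\textbf{Scope.}
Gaussian matrices have the RIP of order $k$ with high probability when $m\gtrsim kL_k$ \cite{BDDW}, so matched contrast requires only $O(sL_s)$ Gaussian measurements. Theorem \ref{t:lower} concerns the RIP order. It is not a lower bound for a particular random ensemble, and we do not claim that the Fourier counts are optimal. For the unmodified model, the gain over $sL_s^2$ requires most jumps to have nearly the same height. At $r=s$, condition \eqref{apriori} also restricts the noise to $\gamma\tau\lesssim\sqrt s/(\alpha L_s)$. Theorem \ref{t:global} for (S) has neither restriction, but it does not provide an algorithm.

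\section{Proofs}\label{s:proofs}

\subsection{Proof of Proposition \ref{p:cone}}

Both $X$ and $\Xb$ are feasible, so $\|\M V\|_2\le2\tau$. By \eqref{FS} and \eqref{grad},
\[
\|V\|_2\le2\gamma\tau+\frac{6\kappa\|V\|_2+6\sigma}{12\kappa}.
\]
Rearranging gives the claim. \qed

\subsection{Proofs of Theorem \ref{t:main} and Corollary \ref{c:main}}

An edge can contribute to the Haar coefficients at every level, and this is the source of the logarithm. The next lemma shows that a prescribed set of $r$ edges does not cause this loss, once $O(r)$ coefficients are set aside.

\begin{lemma}\label{l:haar}
Let $r\ge1$, let $T$ be an edge set with $|T|\le r$, and let $J\ge0$ be an integer. There is a set $\Lambda$ of at most $(3J+9)r$ Haar indices such that, for every image $V$,
\[
\|(\HH V)_{\Lambda^c}\|_1\le15\cdot2^{-J/2}\|(\nabla V)_T\|_1+\tfrac32L_r\|(\nabla V)_{T^c}\|_1 .
\]
\end{lemma}

\begin{proof}
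Let $\psi$ be a wavelet on a square $Q$ of side $\ell$. Let $\mathcal E_Q$ be the set of edges with both ends in $Q$, and put $n_Q=|T\cap\mathcal E_Q|$. For $A\subset Q$, let $p$ be the number of edges of $\mathcal E_Q$ with exactly one end in $A$. We claim that
\begin{equation}\label{iso}
|\langle1_A,\psi\rangle|\le\ell^{-1}\min\{|A|,|Q\setminus A|\}\le\tfrac12\min\{p,p^2/\ell\}.
\end{equation}
The first inequality holds because $\psi$ has mean zero. If $p\ge\ell$, the second holds because the middle term is at most $\ell/2$. Suppose $p<\ell$, and let $1_A$ be nonconstant on $p_1$ rows and $p_2$ columns of $Q$. Then $p_1+p_2\le p<\ell$, so there is a constant row and a constant column. Hence all constant rows and columns carry the same value. The other value occurs on at most $p_1p_2\le p^2/4$ pixels. This proves \eqref{iso}.

Split $p=p_T+p'$, where $p_T\le n_Q$ counts the edges in $T$. If $p_T\le p'$, then $p/2\le p'$. Otherwise $p^2/(2\ell)\le2n_Qp_T/\ell$. In both cases
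\[
|\langle1_A,\psi\rangle|\le p'+2n_Qp_T/\ell .
\]
For real $V$, apply this to $A=Q\cap\{V>t\}$ and integrate over $t\in\mathbb R$. An edge $e$ is cut for a set of $t$ of length $|(\nabla V)_e|$, so
\begin{equation}\label{local}
|\langle V,\psi\rangle|\le\|(\nabla V)_{\mathcal E_Q\setminus T}\|_1+\frac{2n_Q}{\ell}\|(\nabla V)_{\mathcal E_Q\cap T}\|_1 .
\end{equation}
For complex $V$, the same bound follows by applying this to $\re(zV)$, where $|z|=1$ and $z\langle V,\psi\rangle\ge0$.

Let $j_0\ge0$ be the least integer with $N^2/4^{j_0}\le r$. Then $j_0\le\min\{n,L_r/2\}$. Let $\Lambda$ consist of
\begin{itemize}
\item the constant and all wavelets of level greater than $j_0$;
\item the wavelets of level $j\le J$ with $n_Q\ge1$;
\item the wavelets of any level $j$ with $n_Q>2^{j/2}$.
\end{itemize}
At a fixed level the sets $\mathcal E_Q$ are disjoint, so $\sum_Qn_Q\le r$. Therefore
\[
|\Lambda|\le r+3Jr+3r\sum_{j\ge1}2^{-j/2}\le(3J+9)r .
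\]
Now sum \eqref{local} over the wavelets outside $\Lambda$. The first terms add up to at most $3j_0\|(\nabla V)_{T^c}\|_1$. The second terms vanish for $j\le J$, and the others add up to at most $6\sum_{j>J}2^{-j/2}\|(\nabla V)_T\|_1$. This gives the stated bound.
\end{proof}

\noindent\emph{Proof of Theorem \ref{t:main}.}

\smallskip\noindent\textbf{The Sobolev property.}
Split $c=\HH V$ into blocks $c_0,c_1,\dots$ of $k$ entries in order of decreasing modulus, the last block being possibly shorter. Then $\sum_{i\ge1}\|c_i\|_2\le\|c\|_1/\sqrt k$. The RIP gives
\[
\sqrt{1-\delta}\,\|c_0\|_2\le\|\M V\|_2+\sqrt2\sum_{i\ge1}\|c_i\|_2 .
\]
Hence
\begin{equation}\label{rip}
\|V\|_2\le\frac{\|\M V\|_2+3\|\HH V\|_1/\sqrt k}{\sqrt{1-\delta}}\le\frac\gamma2\|\M V\|_2+\frac{\|\HH V\|_1}{100\sqrt r}.
\end{equation}
Apply Lemma \ref{l:haar} with $J=0$. By the Cauchy--Schwarz inequality and \eqref{grad}, both $\|(\HH V)_\Lambda\|_1$ and $\|(\nabla V)_T\|_1$ are at most $3\sqrt r\|V\|_2$. Thus
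\[
\|\HH V\|_1\le48\sqrt r\,\|V\|_2+\tfrac32L_r\|(\nabla V)_{T^c}\|_1 .
\]
Substituting in \eqref{rip} gives $0.52\|V\|_2\le\frac\gamma2\|\M V\|_2+0.015\|(\nabla V)_{T^c}\|_1/\kappa$, which implies \eqref{FS}.

\smallskip\noindent\textbf{Cone constraint.}
Write $x=\nabla X$, $\bar x=\nabla\Xb$, $v=x-\bar x$ and $\zeta=\sgn(\bar x)_S$. On $S$ we have $|x_e|-|\bar x_e|\ge\re(v_e\overline{\zeta_e})$. Off $S$ we have $|x_e|-|\bar x_e|\ge|v_e|-2|\bar x_e|$. So, for any image $A$,
\begin{equation}\label{cone}
F_A(X)-F_A(\Xb)\ge\|v_{S^c}\|_1-2\sigma+\re\langle v,\zeta-\alpha\nabla A\rangle\ge\|v_{S^c}\|_1-2\sigma-d(A)\|v\|_2 .
\end{equation}
Proposition \ref{p:cone} with $T=S$ now yields
\begin{equation}\label{step}
d(A)\le\kappa,\quad X\text{ feasible},\quad F_A(X)\le F_A(\Xb)\quad\Longrightarrow\quad\|X-\Xb\|_2\le E .
\end{equation}
Every candidate satisfies $F_X(X)\le F_X(\Xb)$, either by stationarity or by \eqref{major} with $Z=\Xb$. Taking $A=X$ completes the proof. \qed

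\medskip\noindent\emph{Proof of Corollary \ref{c:main}.}
Take $r=s(1+\mu L_s)^2$. Then $L_r\le L_s$, so $\kappa\ge(\mu+1/L_s)\sqrt s$, and Theorem \ref{t:main} applies. The last assertion follows from \eqref{mismatch}. \qed

\subsection{Proof of Theorem \ref{t:dca}}

Put $\rho=\kappa/(6\alpha)$, so that $E<\rho$. By \eqref{grad} and \eqref{apriori},
\begin{equation}\label{ball}
\|X-\Xb\|_2\le\rho\quad\Longrightarrow\quad d(X)\le\kappa/2+3\alpha\rho=\kappa .
\end{equation}

(i) The statement about candidates follows from \eqref{ball} and Theorem \ref{t:main}. Minimize $\R_\alpha$ over the compact set of feasible images within distance $\rho$ of $\Xb$. This set contains $\Xb$, so a minimizer is a candidate and lies within distance $E<\rho$. It is therefore a local minimizer of \eqref{model}.

(ii) Suppose $d(X^j)\le\kappa$. The set of feasible $X$ with $F_{X^j}(X)\le F_{X^j}(\Xb)$ is closed and nonempty. By \eqref{step} it lies within distance $E$ of $\Xb$. So the subproblem has a solution, and every solution satisfies the error bound. By \eqref{ball}, $d(X^{j+1})\le\kappa$, and we conclude by induction.

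(iii) We have $d(0)\le\sqrt{|S|}$. The remaining assertion follows from Lemma \ref{l:init} and \eqref{ball}. \qed

\subsection{Proof of Theorem \ref{t:global}}

In both models,
\begin{equation}\label{philow}
\phi(t)\ge\tfrac12\min\{t,\theta\}\quad\text{for }t\in I .
\end{equation}
Indeed, $\phi(t)\ge t/2$ when $\alpha t\le1$. When $\alpha t>1$, we have $\phi(t)\ge\phi(1)=\theta/2$ in (B) and $\phi(t)=\theta/2$ in (S).

Let $X$ be feasible with $\Phi(X)\le\Phi(\Xb)$, and write $x=\nabla X$ and $v=\nabla(X-\Xb)$. Set
\[
T=S\cup\{e:|x_e|>\theta\}\cup\{e:h_e>\theta\}.
\]
By \eqref{philow}, $|T|\le|S|+4\Phi(\Xb)/\theta\le r$. Put $\sigma_\phi=\sum_{e\notin S}\phi(h_e)$. Comparing the two objective values gives
\[
\sum_{e\notin S}\phi(|x_e|)\le\sigma_\phi+\sum_{e\in S}\big(\phi(h_e)-\phi(|x_e|)\big)\le\sigma_\phi+\sum_{e\in S}w(h_e)|v_e|\le\sigma_\phi+\kappa\|v\|_2 .
\]
Off $T$, \eqref{philow} gives $|v_e|\le2\phi(|x_e|)+2\phi(h_e)$. Hence $\|v_{T^c}\|_1\le2\kappa\|v\|_2+4\sigma_\phi$, and Proposition \ref{p:cone} gives the error bound. The feasible sublevel set is thus nonempty and compact, so the minimum is attained. \qed

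\subsection{Proof of Theorem \ref{t:lower}}

\noindent\textbf{Two images.}
Write $s=4N^2/\ell^2$ with $\ell=2^\nu$ and $3\le\nu\le n$. Then $L_s=2\nu$. Divide the grid into $s/4$ dyadic blocks of side $\ell$. In each block, let $P$ equal $1$ at position $(\ell-2,\ell-2)$ and $0$ elsewhere. In each block, let $W$ equal $1/\ell$ on the first $a=\lfloor\ell/3\rfloor$ columns and $0$ elsewhere. Since $a<\ell-3$, the gradients of $P$ and $W$ have disjoint supports. Also, $\nabla P$ has exactly $s$ nonzero entries, all equal to $\pm1$, and
\[
\|P\|_2=\sqrt s/2,\qquad\|W\|_2\le\sqrt s/2,\qquad\|\nabla W\|_1\le2N^2/\ell^2=s/2 .
\]

\noindent\textbf{Their Haar coefficients.}
Written with $\nu$ binary digits, $a$ is $0101\cdots$. So for $2\le j\le\nu$, the residue $a_j=a\bmod2^j$ lies in $[2^j/4,\,3\cdot2^j/4]$. There are $(N/\ell)(N/2^j)$ squares of level $j$ that contain a step of $W$ after column $a$ of a block. On each of them, the left--right wavelet has coefficient $\min\{a_j,2^j-a_j\}/\ell\ge2^j/(4\ell)$. Each such level therefore contributes at least $s/16$, and
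\[
\|\HH W\|_1\ge(\nu-1)s/16\ge sL_s/48 .
\]
A single pixel has Haar $\ell_1$ norm $3\sum_{j=1}^n2^{-j}+2^{-n}\le3$, so $\|\HH P\|_1\le3s/4$.

Let $V=\mu W+\epsilon P$, with $0\le\mu\le1$ and $\epsilon=\pm1$. Then $\|\HH V\|_1\ge\mu sL_s/48-3s/4$. On the other hand, $W$ vanishes on the $s/4$ squares of level $1$ that meet $\supp P$. Each of these gives three coefficients of modulus $\frac12$, so $\|\HH V\|_1\ge3s/8$. Adding the first bound to three times the second gives
\begin{equation}\label{flat}
\|\HH V\|_1\ge s(1+\mu L_s)/192,\qquad\text{while}\qquad\|V\|_2\le\sqrt s .
\end{equation}

\noindent\textbf{The operator.}
Define
\[
\M X=X-\frac{\langle\HH X,\sgn(\HH V)\rangle}{\|\HH V\|_1}\,V .
\]
Then $\M V=0$. If $\HH X$ is $k$-sparse and $k\le10^{-6}\delta^2s(1+\mu L_s)^2$, then \eqref{flat} gives
\[
\|\M X-X\|_2\le\frac{\sqrt k\,\|V\|_2}{\|\HH V\|_1}\|X\|_2\le\frac\delta3\|X\|_2 .
\]
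This implies the RIP of order $k$ and level $\delta$.

For (i), choose $\epsilon$ so that $\epsilon(1-\alpha h)=-\mu$. For $0<t<h$ the image $\Xb+tV$ is feasible, and
\[
\R_\alpha(\Xb+tV)-\R_\alpha(\Xb)\le s\Big(\epsilon t(1-\alpha h)-\frac{\alpha t^2}2\Big)+\frac{t\mu s}2=-\frac s2(\mu t+\alpha t^2).
\]
This is negative, because $\mu$ and $\alpha$ cannot both vanish.

For (ii), take $\epsilon=-1$ and $X=\Xb+hV=\phi(h)W$. This image is feasible, and in case (B) it lies in $[0,1]^{N\times N}$. Finally, $\Phi(X)\le\|\nabla X\|_1\le s\phi(h)/2=\Phi(\Xb)/2$. \qed

\subsection{Proof of Theorem \ref{t:fourier}}

We use the following concentration theorem of Brugiapaglia, Dirksen, Jung and Rauhut.

\begin{lemma}[{\cite[Theorem 1.1]{BDJR}}]\label{l:bdjr}
There are absolute constants $\varepsilon_0,c_0,c_1>0$ with the following property. Let $\xi_1,\dots,\xi_m$ be independent copies of a random vector $\xi\in\C^D$ with $\|\xi\|_\infty\le B$. Let $\mathcal T\subset\{f:\|f\|_1\le\sqrt K\}$ and $0<\varepsilon<\varepsilon_0$. If $m\ge c_0B^2\varepsilon^{-2}K\log(eD)\log^2(KB^2/\varepsilon)$, then with probability at least $1-2\exp(-\varepsilon^2m/(KB^2))$,
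\[
\sup_{f\in\mathcal T}\Big|\frac1m\sum_{i=1}^m|\langle f,\xi_i\rangle|^2-\mathbb E|\langle f,\xi\rangle|^2\Big|\le c_1\varepsilon\Big(1+\sup_{f\in\mathcal T}\mathbb E|\langle f,\xi\rangle|^2\Big).
\]
\end{lemma}

Take $B=5$, $K\ge1$, a fixed admissible $\varepsilon\le1/(4c_1)$, and $\mathcal T=\{f:\|f\|_1\le\sqrt K,\ \mathbb E|\langle f,\xi\rangle|^2=1\}$. By homogeneity, if $m\gtrsim K\log^2(2K)\log(2D)$, then with probability at least $1-2e^{-cm/K}$,
\begin{equation}\label{conc}
\big(\mathbb E|\langle f,\xi\rangle|^2\big)^{1/2}\le\max\Big\{2\Big(\frac1m\sum_{i=1}^m|\langle f,\xi_i\rangle|^2\Big)^{1/2},\ \frac{\|f\|_1}{\sqrt K}\Big\}\quad\text{for all }f\in\C^D .
\end{equation}
Here $c>0$ is absolute. We apply \eqref{conc} twice.

\medskip\noindent\textbf{Frequency bands.}
At most $8p$ frequencies have $|\omega|=p\ge1$. Recalling that $n=\log N$, we get
\[
C_N\le1+8\sum_{p=1}^{N/2}\Big(\frac1{pn}+\frac1{\sqrt{pN}}\Big)\le21 .
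\]
Let $j_*=\lceil\log n\rceil$. For $0\le j<j_*$ put $G_j=\{2^{-j-1}N<|\omega|\le2^{-j}N\}$ and $b_j=2^{(j+1)/4}$. Put $G_{j_*}=\{0<|\omega|\le2^{-j_*}N\}$ and $b_{j_*}=\sqrt n$. These bands partition the nonzero frequencies, and
\begin{equation}\label{bands}
\eta(\omega)\ge\frac1{21b_j^2|\omega|^2}\ \text{ on }G_j,\qquad\sum_{j=0}^{j_*}b_j\lesssim\sqrt n,\qquad\sum_{j=0}^{j_*}b_j2^{-j/2}\lesssim1 .
\end{equation}

\noindent\textbf{The Sobolev property.}
We use vectors with one scalar coordinate and, for each $0\le j\le j_*$, one block consisting of an edge vector and an image. Their dimension $D$ satisfies $\log(2D)\lesssim n$. Let $\xi(0)$ have scalar coordinate $\eta(0)^{-1/2}$ and vanish elsewhere. For $\omega\in G_j$, let $\xi(\omega)$ vanish outside block $j$, where it equals
\[
\frac{(g_\omega,\ 2^j\varphi_\omega)}{b_j\sqrt{\eta(\omega)}} .
\]
On $G_j$ we have $2^j/N\le1/|\omega|$. So \eqref{parts} and \eqref{bands} give $\|\xi(\omega)\|_\infty\le\sqrt{21}<5$.

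Let $\|V\|_2=1$ and $|T|\le r$, and put $a=\|(\nabla V)_{T^c}\|_1$. Let $V_j$ be obtained by projecting each pixel value of $V$ onto the disc of radius $t_j=2^{-j/2}/\sqrt r$ about $0$. This projection is $1$-Lipschitz, and $(|z|-t)_+\le|z|^2/t$. Hence
\[
\|\nabla V_j\|_1\le a+2rt_j,\qquad\|V-V_j\|_1\le1/t_j .
\]
Let $f$ have scalar coordinate $\widehat V(0)$ and blocks $b_j\big(\nabla V_j,\ 2^{-j}(V-V_j)\big)$. By \eqref{bands},
\[
\|f\|_1\le1+\sum_jb_j\big(a+3\cdot2^{-j/2}\sqrt r\big)\le C_1(\sqrt r+\sqrt n\,a)
\]
for an absolute constant $C_1\ge2$. By \eqref{parts}, $\langle f,\xi(\omega)\rangle=\widehat V(\omega)/\sqrt{\eta(\omega)}$ for every $\omega$. Thus the expectation in \eqref{conc} equals $1$, and the empirical mean equals $\|\M V\|_2^2$. With $K=(24C_1)^2r$, inequality \eqref{conc} gives
\[
1\le\max\Big\{2\|\M V\|_2,\ \frac1{24}+\frac a{24\kappa}\Big\}.
\]
So $2\|\M V\|_2\ge1$ or $a\ge23\kappa$, and in either case \eqref{FS} holds with $\gamma=2$. The vectors $\xi(\omega)$ do not depend on $V$ or $T$, so this holds for all $V$ and $T$ on a single event.

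The proofs of \eqref{step}, of Theorem \ref{t:dca}(i)--(ii) and of Theorem \ref{t:global} used no property of $\M$ other than \eqref{FS}. Those conclusions therefore carry over.

\medskip\noindent\textbf{The start from zero.}
Put $\xi'(0)=0$ and $\xi'(\omega)=|\omega|g_\omega/(N\sqrt{\eta(\omega)})$ for $\omega\neq0$. Since $\eta\ge1/(21N^2)$, we have $\|\xi'\|_\infty\le5$. Moreover
\[
\langle\nabla V,\xi'(\omega)\rangle=\frac{|\omega|}N\frac{\widehat V(\omega)}{\sqrt{\eta(\omega)}},\qquad
\|\nabla V\|_2^2\le8\pi^2\sum_\omega\frac{|\omega|^2}{N^2}|\widehat V(\omega)|^2 .
\]
The inequality follows from Parseval's identity for the periodic gradient, whose norm is at least that of $\nabla V$. Apply \eqref{conc} to $\xi'$ and $f=\nabla V$, with the same $K$. Since $8\pi^2<81$ and $\sqrt K\ge36\sqrt r$,
\begin{equation}\label{gradrip}
\|\nabla V\|_2\le\max\Big\{18\|\M V\|_2,\ \frac{\|\nabla V\|_1}{4\sqrt r}\Big\}\quad\text{for all }V .
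\end{equation}
If $X^0=0$, then $X^1$ minimizes the TV over the feasible set. It exists because \eqref{FS} with $T=\emptyset$ bounds the sublevel sets. Let $v=\nabla(X^1-\Xb)$. By \eqref{cone} with $A=0$, we have $\|v\|_1\le2\sqrt r\|v\|_2+2\sigma$. Then \eqref{gradrip} gives $\|v\|_2\le\max\{36\tau,\sigma/\sqrt r\}\le5E$. Under \eqref{apriori} it follows that $d(X^1)\le\kappa/2+5\alpha E\le\kappa$. So Theorem \ref{t:dca}(ii) applies from $X^1$ onward.

The two applications of \eqref{conc} fail with total probability at most $4e^{-cm/K}$. This is at most $N^{-\log^2(2r)}$ when $C$ is large enough. \qed

\section{Conclusions}\label{s:concl}

The RIP order required by the enhanced TV model is $s(1+\mu L_s)^2$, up to constants depending only on the RIP level. It ranges from $s\log^2(N^2/s)$ for plain TV to $s$ at matched contrast, and the error is linear in the noise and in the gradient tail. The proofs rest on a Sobolev inequality in which the jumps of the image cost no logarithm. Two questions are left open here. One is whether the Fourier sample counts can be matched by lower bounds for each $\mu$. The other is whether the noise restriction in \eqref{apriori} can be weakened.

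\appendix
\section{A starting point for the DCA}\label{s:init}

Put $q_t=2^{-t}/\alpha$, $t_*=\lfloor\log L_r\rfloor$ and $U^0=0$. For $t=0,\dots,t_*$, do the following.
\begin{enumerate}
\item Choose $Z^t\in\arg\min\{\|\HH(Z-U^t)\|_1:\|\M Z-y\|_2\le\tau\}$.
\item With $q=q_{t+1}$, consider the pixelwise roundings
\[
q\lfloor\re Z^t/q+u\rfloor+iq\lfloor\im Z^t/q+u\rfloor,\qquad0\le u<1 .
\]
Let $U^{t+1}$ be one with the fewest jumps. There are at most $2N^2+1$ distinct roundings to compare.
\end{enumerate}
The output is $X^0=Z^{t_*}$.

\begin{lemma}\label{l:init}
Under the assumptions of Theorem \ref{t:dca}, $\|X^0-\Xb\|_2\le\kappa/(500\alpha)$.
\end{lemma}

\begin{proof}
Write $L=L_r$. For $t\le t_*$ we have $\sqrt r\,q_t\ge\kappa/\alpha$, so \eqref{apriori} gives $E\le\sqrt r\,q_t/1200$. We show by induction that
\begin{equation}\label{inv}
|\supp\nabla U^t|\le2r,\qquad\|\nabla(\Xb-U^t)\|_1\le5rq_t .
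\end{equation}
For $t=0$ this follows from \eqref{apriori}, since $\alpha\|(\nabla\Xb)_S\|_1\le\sqrt r(\sqrt r+\kappa/2)\le2r$ and $\alpha\sigma\le\alpha\kappa E\le r$.

Assume \eqref{inv} for some $t\le t_*$. Put $Y=\Xb-U^t$, $V=Z^t-\Xb$ and $T=S\cup\supp\nabla U^t$. Then $|T|\le3r$ and $\|(\nabla Y)_{T^c}\|_1\le\sigma$. Apply Lemma \ref{l:haar} with $3r$ in place of $r$ and with $J=30$. We obtain $\Lambda$ with $|\Lambda|\le297r\le18^2r$ and
\[
b:=\|(\HH Y)_{\Lambda^c}\|_1\le\frac{rq_t}{400}+\frac32L\sigma .
\]
The choice of $Z^t$ gives $\|\HH(Y+V)\|_1\le\|\HH Y\|_1$. Hence
\[
\|\HH V\|_1\le2\|(\HH V)_\Lambda\|_1+2b\le36\sqrt r\,\|V\|_2+2b .
\]
Combining this with \eqref{rip} and $\|\M V\|_2\le2\tau$, we get
\[
\|V\|_2\le2\gamma\tau+\frac b{25\sqrt r},\qquad\|\HH V\|_1\le72\sqrt r\,\gamma\tau+4b .
\]
Now use $L\sigma=\sqrt r\,\sigma/\kappa$, the bound on $E$, and \eqref{bern}:
\begin{equation}\label{contract}
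\|V\|_2\le E+\frac{\sqrt r\,q_t}{10^4}\le\frac{\sqrt r\,q_t}{1000},\qquad
\|\nabla V\|_1+\sigma\le144\sqrt r\,E+0.08\,rq_t\le\frac{rq_{t+1}}2 .
\end{equation}

If $u$ is uniform on $[0,1)$, an edge $e$ is a jump of the rounded image with probability at most $2|(\nabla Z^t)_e|/q_{t+1}$. Since $\|(\nabla Z^t)_{S^c}\|_1\le\|\nabla V\|_1+\sigma$, the expected number of jumps is at most $|S|+r\le2r$. So $U^{t+1}$ has at most $2r$ jumps.

Rounding changes each gradient entry by at most $\sqrt2\,q_{t+1}$. The set $S\cup\supp\nabla U^{t+1}$ has at most $3r$ edges, and outside it $\nabla(\Xb-U^{t+1})=\nabla\Xb$. Therefore
\[
\|\nabla(\Xb-U^{t+1})\|_1\le3\sqrt2\,rq_{t+1}+\|\nabla V\|_1+\sigma\le5rq_{t+1}.
\]
This completes the induction. Finally $q_{t_*}<2/(\alpha L)$, so the first bound in \eqref{contract} at $t=t_*$ proves the lemma.
\end{proof}

\end{document}
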